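\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\nv}{\mathsf v}

\title{Asynchronous parareal with spatial subdomains: instability and
a coarse accuracy threshold for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The convergence theory of asynchronous Parareal assumes that the
state passed between two time slices is received as a whole. This paper
studies how far the theory extends when the slices are also decomposed in
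space and the pieces of a state arrive separately. For the space-continuous
heat equation, two subdomains with a smooth interface and in-order delays of
at most one iteration make the worst-case error grow exponentially with the
number of slices. This holds for every fixed pair of distinct, consistent and
stable one-step integrators, once the slice length $\Delta T$ is small enough.
Matching bounds are then proved for the Dirichlet problem on the unit cube,
cut into $N^d$ equal cubes with $N\ge2$, when the coarse propagator takes $J$
backward Euler steps and the fine one at least $2J$. Up to constants depending
on $d$, the condition $J\gtrsim\min\{N/\sqrt{\Delta T},\,1/\Delta T\}$ is
necessary and sufficient for all schedules to converge uniformly in the number
of slices. Below this threshold, the worst-case growth exponent is also
determined up to constants. With whole states, $J=1$ suffices.
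\end{abstract}

\section{Introduction}

Time-parallel methods are mainly used once the parallelism available in space
has been exhausted. In the Parareal scheme \cite{LMT}, a time slice is then
assigned to a group of processors, each holding one spatial subdomain (see,
e.g., \cite{MT}), and the state sent to the next slice travels as several
messages. This has no effect on a synchronous execution. For the heat equation,
the iteration can be diagonalized, and standard integrators give convergence
factors which do not depend on the number of slices \cite{GV}. Necessary and
sufficient conditions for more general linear propagators were obtained in
\cite{So}. We refer to \cite{GWZ} for a recent survey.

Asynchronous iterations let each processor work with the data it currently
holds. Their theory goes back to Chazan \& Miranker \cite{CM}, who showed that
a linear iteration with matrix $B$ converges under all componentwise delays if
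and only if $|B|$ has spectral radius less than one. It was later extended
through contraction in maximum norms (see, e.g., \cite{ET,BT}). Magoul\`es \&
Gbikpi-Benissan \cite{MG} introduced asynchronous Parareal, which was also
implemented in \cite{MGZ}. For a fine propagator $F$ and a coarse propagator
$G$, they proved convergence, with a factor independent of the number $p$ of
slices, under the condition
\begin{equation}\label{eq:mg}
\|G\|+\|F-G\|<1.
\end{equation}
They also observed that a pipeline with one predecessor per processor offers
much less room for asynchrony than a spatial decomposition does. Other forms
of asynchrony in time integration have been studied since, through truncated
coarse grids \cite{HSF} and waveform relaxation \cite{MB}.

The goal of this paper is to find how far the result of \cite{MG} can be
carried toward asynchrony in both time and space. We let the subdomain pieces
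of a state have different ages, which is what happens if the non-blocking
algorithm of \cite{MG} is run on distributed vectors. We know of no earlier
analysis of this case. The Chazan--Miranker criterion does not settle it,
because the dependence between slices is triangular and the iteration
terminates for each fixed $p$. As in \cite{MG}, the question is what happens to
the error before the computation becomes sequential.

For the heat equation with short slices, we show that the extension fails for
every fixed pair of distinct, consistent and stable integrators, already with
two subdomains and delays of one iteration. For backward Euler on a cube with
$N^d$ subdomains, we then determine the order of the number $J$ of coarse steps
per slice which restores convergence. Condition \eqref{eq:mg} requires $J$ of
order at least $1/\Delta T$. This can be lowered to
$\min\{N/\sqrt{\Delta T},1/\Delta T\}$ under arbitrary subdomain delays, and
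for $N\ge2$ it can be lowered no further.

Section \ref{sec:model} gives the computational model and two cases in which
delays are harmless. Section \ref{sec:unst} constructs the unstable schedules.
The threshold is established in section \ref{sec:perf}. Section \ref{sec:ex}
gives an explicit example, and section \ref{sec:concl} concludes.

\section{Space-time asynchronous iterations}\label{sec:model}

\subsection{Computational model}

Let $\Omega$ be partitioned into finitely many subdomains $\Omega_\nu$. A
\emph{region} is a union of subdomains, possibly empty, and $P_S$ denotes
multiplication by the indicator of $S$. Let $F$ and $G$ be bounded linear
operators on $L^2(\Omega)$, whose norm is written $\|\cdot\|$, and put
\[
H=F-G.
\]
We wish to compute $\lambda_i^*=F^iu_0$ for $1\le i\le p$. Let $\lambda_i^k$
be the $k$th iterate produced on slice $i$, with $\lambda_0^k=u_0$. For
$i,k\ge1$, the general model is
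\begin{equation}\label{eq:gen}
\lambda_i^k=Gx_i^{k,1}+Hx_i^{k,2},\qquad
x_i^{k,l}=\sum_\nu P_{\Omega_\nu}\lambda_{i-1}^{\tau^i_{\nu,l}(k)}.
\end{equation}
The vectors $x_i^{k,l}$ are the \emph{reads}, and the nonnegative integers
$\tau^i_{\nu,l}(k)$ form the \emph{schedule}. The model of \cite{MG}, written
with local counters, is the case where they do not depend on $\nu$. The errors
$e_i^k=\lambda_i^k-\lambda_i^*$ also satisfy \eqref{eq:gen}, with $e_0^k=0$,
and would do so in the presence of source terms. We write
\[
\varepsilon_2=\max_i\|e_i^0\|,\qquad
\varepsilon_\infty=\max_i\|e_i^0\|_\infty .
\]

Our lower bounds use only a small class of schedules. A \emph{unit-delay
schedule} is given by regions $D_i^k$, on which the message is late, and by
\begin{equation}\label{eq:unit}
\lambda_i^k=Gx_i^k+Hx_i^{k-1},\qquad
x_i^k=P_{D_i^k}\lambda_{i-1}^{k-1}+(I-P_{D_i^k})\lambda_{i-1}^k\qquad(k\ge1),
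\end{equation}
with $x_i^0=\lambda_{i-1}^0$. This is the update of \cite[Algorithm 2]{MG},
with one fine and one coarse solve per iteration. Both propagators are applied
exactly, and in $Hx_i^{k-1}$ they act on the same vector. Synchronous Parareal
is the case $D_i^k=\emptyset$.

\begin{remark}
Every unit-delay schedule is compatible with in-order delivery and perfect
load balance. Suppose that all groups have equal computing times, and that each
reads a short time after its predecessor has sent. A piece is then on time or
one iteration late according to whether its latency is slightly below or
slightly above this margin.
\end{remark}

Progress is measured as follows. A \emph{node} is a pair $\nv=(i,k)$, and it
is \emph{initial} if $i\ge1$ and $k=0$. Initial nodes have no parents. For
$i,k\ge1$, the parents of $(i,k)$ are the nodes $(i-1,\tau^i_{\nu,l}(k))$. For
$i\le0$, we give $(i,k)$ zero error and the single parent $(i-1,0)$, so that
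the error recursion holds at all non-initial nodes. A node is its own ancestor
of generation $0$, its parents have generation $1$, and so on. Let
$\sigma(\nv)$ be the least generation containing an initial ancestor of $\nv$.
If there is none, then $\sigma(\nv)=\infty$ and the error $e_\nv$ is zero.
Unit-delay schedules satisfy $\sigma(i,k)\ge k/2$.

\subsection{Convergence conditions}

Two positive results will serve for comparison. The first is essentially the
estimate of \cite{MG}, applied to each eigenmode as in \cite{GV}.

\begin{proposition}\label{prop:pos}
Let $F$ and $G$ be diagonal in a common orthonormal basis, with eigenvalues
$f_j$ and $g_j$, and assume that $\alpha=\sup_j(|g_j|+|f_j-g_j|)<1$.
\begin{itemize}
\item[(i)] If the schedule does not depend on $\nu$, then
$\|e_i^k\|\le\alpha^{\sigma(i,k)}\varepsilon_2/(1-\alpha)$.
\item[(ii)] Consider a random unit-delay schedule. Assume that the sequences
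$(D_i^k)_k$ are independent for different $i$, and that the probability of
$\Omega_\nu\subset D_i^k$ does not depend on $k$. If $\beta>1$ and
$\alpha\beta^2<1$, then
$(\E\|e_i^k\|^2)^{1/2}\le2\beta^{-k}\varepsilon_2/(1-\alpha\beta^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Expanding the recursion gives $e_i^k=\sum_w w\,e^0_{i-|w|}$, where $w$
ranges over distinct words in the letters $G,H$ of length
$|w|\ge\sigma(i,k)$. Any sum of distinct words of length $l$ is diagonal, with
entries bounded by $\alpha^l$. Summing over $l$ gives the result.

(ii) For a random sequence $y$, put
$\Phi(y)^2=\sum_k\beta^{2k}\E\|y^k\|^2$. Let $y_i^k=x_i^k-\lambda_{i-1}^*$,
and let $\pi_\nu$ be the probability that $\Omega_\nu\subset D_i^k$. By
independence, for $k\ge1$,
\[
\E\|y_i^k\|^2=\sum_\nu\Bigl(\pi_\nu\,\E\|P_{\Omega_\nu}e_{i-1}^{k-1}\|^2
+(1-\pi_\nu)\,\E\|P_{\Omega_\nu}e_{i-1}^k\|^2\Bigr).
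\]
Hence $\Phi(y_i)\le\varepsilon_2+\beta\Phi(e_{i-1})$. The triangle inequality
in each eigenmode gives
$\Phi(e_i)\le\varepsilon_2+\alpha\beta\Phi(y_i)
\le2\varepsilon_2+\alpha\beta^2\Phi(e_{i-1})$. Since $\Phi(e_0)=0$, the result
follows.
\end{proof}

Part (ii) includes delays which are constant in $k$. When $\alpha<1$, an
unstable unit-delay schedule must therefore depend on both the subdomain and
the iteration.

\section{Unstable asynchronous iterations}\label{sec:unst}

\subsection{Amplification operator}

All lower bounds use the usual initial guess $\lambda_i^0=G^iu_0$.

\begin{definition}
For $\rho>1$, the iteration is \emph{$\rho$-unstable} if there are two
unit-delay schedules and a bounded operator $\Lambda$, with
$\|\Lambda\|>(\rho-1)/12$, such that for every $u_0$ and every integer $q\ge0$,
at least one of the two schedules gives
\[
\max_{k\in\{2q+1,\,2q+2\}}\|e_{3q+2}^k\|\ \ge\ \rho^q\,\|\Lambda u_0\|
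\qquad(p\ge3q+2).
\]
\end{definition}

For every $u_0$ outside a proper closed subspace, the worst-case error is then
at least of order $\rho^{p/3}$ after about $2p/3$ local iterations. The
sequential computation costs only $p$ fine solves.

\begin{theorem}\label{th:amp}
Let $F$ and $G$ be self-adjoint, with norms at most $1$. For regions $R$ and
$S$, put
\[
Q_S=P_SG+H,\qquad \T_{R,S}=F^3-Q_R^*HQ_S .
\]
If $1<\rho<\|\T_{R,S}\|$, then the iteration is $\rho$-unstable.
\end{theorem}

\begin{proof}
We compare two runs whose schedules differ only in $D_2^1$. Let $\eta_i^k$ be
the difference of their iterates. Then $\eta_i^0=0$, and $\eta$ satisfies
\eqref{eq:unit} on the slices $i\ge3$. For $n\ge1$, say that slice $i$
\emph{carries $b$ at iteration $n$} if
\[
\eta_i^n=b,\qquad \eta_i^k=0\quad\text{for }k\le n-2 .
\]
Assume this, and choose on the next three slices
\[
D_{i+1}^{n-1}=D_{i+1}^{n+1}=\Omega,\qquad
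D_{i+2}^n=S,\quad D_{i+2}^{n+2}=\Omega,\qquad
D_{i+3}^n=\Omega,\quad D_{i+3}^{n+2}=R .
\]
All other late regions on these slices are empty. If $n=1$, the entry
$D_{i+1}^{0}$ is omitted, since the reads at iteration $0$ already agree. By
\eqref{eq:unit}, the differences of reads and iterates are as follows, where
$*$ marks a value which is not needed:
\[
\begin{array}{ll|cccc}
 & & k\le n-1 & k=n & k=n+1 & k=n+2\\ \hline
\text{slice }i+1 & \text{read} & 0 & b & b & *\\
 & \text{iterate} & 0 & Gb & Fb & *\\ \hline
\text{slice }i+2 & \text{read} & 0 & (I-P_S)Gb & Fb & Fb\\
 & \text{iterate} & 0 & * & b' & F^2b\\ \hline
\text{slice }i+3 & \text{read} & 0 & 0 & b' & P_Rb'+(I-P_R)F^2b\\
 & \text{iterate} & 0 & 0 & * & b''
\end{array}
\]
Since $GF+HG=F^2-H^2$, we have
\begin{align*}
b'&=GFb+H(I-P_S)Gb=F^2b-HQ_Sb,\\
b''&=G(F^2b-P_RHQ_Sb)+H(F^2b-HQ_Sb)=\T_{R,S}\,b .
\end{align*}
Thus slice $i+3$ carries $\T_{R,S}\,b$ at iteration $n+2$.

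Write $\T=\T_{R,S}$ and note that $\T^*=\T_{S,R}$. We repeat the pattern,
exchanging $R$ and $S$ each time, so that $\T$ and $\T^*$ alternate. Let $\Pi$
be the spectral projector of $|\T|=(\T^*\T)^{1/2}$ for $(\rho,\infty)$. If
slice $2$ carries $b$ at iteration $n$, then
\begin{equation}\label{eq:grow}
\|\eta_{3q+2}^{\,n+2q}\|=\bigl\||\T|^qb\bigr\|\ge\rho^q\|\Pi b\|.
\end{equation}

It remains to produce $b$. We have $e_1^0=-Hu_0$ and $e_1^k=0$ for $k\ge1$.
Take $D_2^1=U$ in the first run, $D_2^1=\emptyset$ in the second, and no other
late region on slices $1$ and $2$. Then
\[
\eta_2^1=-GP_UHu_0,\qquad \eta_2^2=-HP_UHu_0 .
\]
With $U=S$, slice $2$ carries $-K_1u_0$ at iteration $1$, where $K_1=GP_SH$.
With $U=\Omega$, it carries $-K_2u_0$ at iteration $2$, where $K_2=H^2$.
A unit vector $v$ in the range of $\Pi$ satisfies $\|\T v\|>\rho$. As
$\|Q_R\|\le3$, this implies
\[
\|K_1^*v+K_2^*v\|=\|HQ_Sv\|>(\rho-1)/3 .
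\]
Hence $\|\Pi K_n\|=\|K_n^*\Pi\|>(\rho-1)/6$ for some $n\in\{1,2\}$. Choose $U$
accordingly. One of the two errors is at least half of their difference, so
\eqref{eq:grow} gives the result with $\Lambda=\Pi K_n/2$.
\end{proof}

\begin{remark}
Each slice receives late data in at most two of its iterations. The proof
holds on any measure space, so it also covers spatial discretizations which
are self-adjoint for a diagonal mass matrix. Alternating an operator with its
adjoint is a standard device in the theory of the joint spectral radius.
\end{remark}

\subsection{Divergence conditions}

Consider now the heat equation $\partial_tu+Au=0$, where $A=-\Delta$ on an open
set $\Omega\subset\R^d$, with Dirichlet or Neumann conditions. A late piece
creates a jump across an interface, and on a jump the difference $H$ does not
become small as $\Delta T\to0$. The interface then acts like an attractive
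potential in one dimension, which has a bound state however weak it is
\cite{Si}. The next proof adapts the variational argument for that fact.

\begin{theorem}\label{th:univ}
Let $f,g:[0,\infty)\to[-1,1]$ be distinct continuous functions, both equal to
$1+O(z)$ as $z\to0$, and let $F=f(\Delta T\,A)$ and $G=g(\Delta T\,A)$. Assume
that some region $S$ coincides, near a point $x_0\in\Omega$, with one side of a
$C^1$ hypersurface through $x_0$. There is $\rho>1$, depending only on $f$, $g$
and $d$, such that the iteration is $\rho$-unstable for all sufficiently small
$\Delta T$.
\end{theorem}

\begin{proof}
We use $\T=\T_{\emptyset,S}=F^3-H^2Q_S$. Suppose first that $\Omega=\R^d$,
$S=\{x_1>0\}$ and $\Delta T=1$. Fix $\chi\in C_c^\infty(\R^d)$ with
$\|\chi\|=1$ and $\chi(0)\ne0$, and let $v(x)=a^{-d/2}\chi(x/a)$ with $a$
large. Since $\|\Delta v\|=O(a^{-2})$, the vectors $Fv-v$, $Gv-v$ and $Hv$ are
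$O(a^{-2})$. Therefore $\T v=v-H^2P_Sv+O(a^{-2})$ and
$\langle v,H^2P_Sv\rangle=O(a^{-2})$, which gives
\begin{equation}\label{eq:tv}
\|\T v\|^2=1+\|H^2P_Sv\|^2+O(a^{-2}).
\end{equation}
Write $x=(x_1,x')$ and $\xi=(\xi_1,\xi')$. As $f\ne g$, there are an interval
$\mathcal I$ and $c>0$ such that $(f-g)^2(|\xi|^2)\ge c|\xi_1|$ on
$\mathcal B=\mathcal I\times\{|\xi'|\le c\}$. Thus $\|H^2P_Sv\|$ is at least
$c$ times the $L^2(\mathcal B)$ norm of the Fourier transform of
\[
\partial_1(P_Sv)=P_S\,\partial_1v+\delta(x_1)\,v(0,x').
\]
The first term contributes $O(a^{-1})$. The function $v(0,\cdot)$ has norm
$a^{-1/2}\|\chi(0,\cdot)\|$, and its transform concentrates at $\xi'=0$ as
$a\to\infty$. The second term therefore contributes at least $c'a^{-1/2}$.
By \eqref{eq:tv}, $\|\T v\|>1$ for large $a$. Fix $\rho\in(1,\|\T\|)$.

In the general case, dilate space by $\Delta T^{-1/2}$ about $x_0$. After a
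rotation, the indicator of the dilated $S$ converges almost everywhere to that
of $\{x_1>0\}$. The operator $\Delta T\,A$ becomes a Laplacian $\widetilde A$
on the dilated domain, which we extend by zero to $L^2(\R^d)$. For
$u\in C_c^\infty(\R^d)$ and small $\Delta T$, we have
$(I+\widetilde A)^{-1}(I-\Delta)u=u$. Since $(I-\Delta)C_c^\infty$ is dense,
$\widetilde A\to-\Delta$ in the strong resolvent sense. This implies
$\varphi(\widetilde A)\to\varphi(-\Delta)$ strongly for every bounded
continuous $\varphi$ \cite[Theorem VIII.20]{RS}. The amplification operators
thus converge strongly to the one above, and their norms eventually exceed
$\rho$. They act as the identity outside the dilated domain, so the norm on
$L^2(\Omega)$ exceeds $\rho$ too. Theorem \ref{th:amp} concludes the proof.
\end{proof}

\begin{remark}
The theorem covers backward Euler, the trapezoidal rule and all consistent
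A-stable Runge--Kutta methods, with fixed numbers of steps per slice, as well
as the exact flow. Raising the order of the coarse integrator does not remove
the instability.
\end{remark}

\section{Performance analysis}\label{sec:perf}

\subsection{Coarse accuracy threshold}

Let $\Omega=(0,1)^d$, with Dirichlet conditions, be cut into $N^d$ equal cubes,
where $N\ge2$. Let $0<\Delta T\le1$, and consider
\[
G=r_J(\Delta T\,A),\qquad F=r_{J'}(\Delta T\,A),\qquad
r_n(z)=(1+z/n)^{-n},\qquad r_\infty(z)=e^{-z},
\]
where $J\ge1$ and $2J\le J'\le\infty$. We have
$1-z\le e^{-z}\le r_{J'}\le r_{2J}\le r_J\le(1+z)^{-1}$. Hence
\begin{equation}\label{eq:alpha}
r_J+|r_{J'}-r_J|\le\frac2{1+z}-e^{-z}.
\end{equation}
The right-hand side decreases strictly from $1$, because $(1+z)^2<2e^z$.
Proposition \ref{prop:pos} therefore applies for every $J$, including $J=1$.
Bernoulli's inequality also gives
\[
\frac{r_J}{r_{2J}}=\Bigl(1+\frac{z^2}{4J(J+z)}\Bigr)^J\ge1+\frac{z^2}{4(J+z)},
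\]
so that
\begin{equation}\label{eq:gap}
r_J(z)-r_{J'}(z)\ge\frac{z^2e^{-2z}}{4J}.
\end{equation}
In particular, since $\|G\|\ge1-d\pi^2\Delta T$, condition \eqref{eq:mg} forces
$J$ to be at least of order $1/\Delta T$. Put
\[
\mu=\min\{1,N\sqrt{\Delta T}\},\qquad
J_*=\frac{\mu}{\Delta T}=\min\Bigl\{\frac N{\sqrt{\Delta T}},\frac1{\Delta T}\Bigr\},
\qquad \omega=\frac1{J^2}+\frac\mu J .
\]

\begin{theorem}\label{th:thr}
There are constants $c,C>0$, depending only on $d$, with the following
properties.
\begin{itemize}
\item[(a)] If $J\le cJ_*$, the iteration is $(1+c\omega)$-unstable.
\item[(b)] For every $J$, every schedule \eqref{eq:gen} and all bounded initial
errors,
\[
\|e_i^k\|_\infty\le CJ\,e^{C\omega i}\,\varepsilon_\infty .
\]
\item[(c)] If $J\ge CJ_*$, then for every schedule \eqref{eq:gen} and all
bounded initial errors,
\[
\|e_i^k\|_\infty\le C\Bigl(1+\frac1{J\,\Delta T}\Bigr)\,
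2^{-\sigma(i,k)\,\Delta T/4}\,\varepsilon_\infty .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Bounded functions are dense in $L^2$ and $\|\cdot\|\le\|\cdot\|_\infty$, so (a)
also gives exponential growth in the maximum norm, from bounded data. For
$J\le cJ_*$, the worst-case growth exponent per slice thus has exact order
$\omega$, and unit delays already attain this order. In the cost model of
\cite{MG}, the speedup is at most the ratio of the costs of $F$ and $G$, here
$J'/J$ if all steps cost the same. Tolerating all subdomain delays reduces this
ceiling from $J'$ to $O(J'/J_*)$.
\end{remark}

The next two subsections prove the theorem. Constants depend only on $d$. We
rescale space so that $\Omega=(0,L)^d$, with $L=\Delta T^{-1/2}$, and
$\Delta T\,A$ becomes the Dirichlet operator $Z=-\Delta$. The subdomains have
side $\ell=L/N$, and $\mu=\min\{1,1/\ell\}$. Let $\gamma_t$ be the heat kernel
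on the whole space. The operator $e^{-tZ}$ acts by convolving $\gamma_t$ with
the extension which is odd and $2L$-periodic in each variable.

\subsection{Lower bound}

\begin{proposition}\label{prop:ray}
There are $c_0,C_0,L_0>0$ such that, if $L\ge L_0$ and $0<a\le L/4$, some
region $S$ satisfies
\[
\|\T_{S,S}\|\ge1+\frac{c_0}J\Bigl(\frac1a+\mu\Bigr)-\frac{C_0}{a^2}.
\]
\end{proposition}

\begin{proof}
Let $u\in H_0^1(\Omega)$. From $r_{J'}^3\ge1-3z$ and \eqref{eq:gap},
\begin{equation}\label{eq:ray}
\langle u,\T_{S,S}u\rangle\ge\|u\|^2-3\|\nabla u\|^2
+\frac1{4J}\|Ze^{-Z}Q_Su\|^2 .
\end{equation}
Both $1-r_J$ and $r_J-r_{J'}$ lie between $0$ and $\min\{1,z\}\le\sqrt z$, so
\begin{equation}\label{eq:qs}
\|Q_Su-P_Su\|\le\|(G-I)u\|+\|Hu\|\le2\|\nabla u\|.
\end{equation}

Let $s_0=\lfloor N/2\rfloor\ell\in[L/3,L/2]$ and
$v(s)=\max\{0,1-|s-s_0|/a\}$. Take $u=v(x_1)\phi(x')$, where $\phi$ is the
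normalized first Dirichlet eigenfunction of $(0,L)^{d-1}$ ($\phi=1$ if $d=1$).
Its eigenvalue is $\kappa=(d-1)\pi^2/L^2$. We choose $L_0\ge48$ so that
$\kappa\le1$. Then
\begin{equation}\label{eq:u}
\|u\|^2=2a/3,\qquad \|\nabla u\|^2\le C/a .
\end{equation}
Put $\ell'=\ell\lceil8/\ell\rceil$, so that $8\le\ell'\le9/\mu$, and let
$X=(s_0+\ell'\mathbb Z)\cap(s_0-a,s_0+a)$. The hyperplanes $x_1\in X$ cut
$\Omega$ into slabs which are regions. Let $S$ be the union of every second
slab. Counting the points of $X$ within $a/2$ of $s_0$ gives
\begin{equation}\label{eq:count}
\Sigma:=\sum_{s\in X}v(s)^2\ge\frac14\max\Bigl\{1,\frac a{2\ell'}\Bigr\}
\ge c\,(1+a\mu).
\end{equation}

Write $P_Su=\bar v(x_1)\phi(x')$, and let $Z_1$ be the Dirichlet operator on
$(0,L)$. Since $(z+\kappa)e^{-z-\kappa}\ge e^{-1}ze^{-z}$,
\[
\|Ze^{-Z}P_Su\|\ge e^{-1}\|Z_1e^{-Z_1}\bar v\|
=e^{-1}\|\gamma_1'*\bar v'\|_{L^2(0,L)},
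\]
where $\gamma_1$ is now one-dimensional and $\bar v'$ is the distributional
derivative of the odd periodic extension. The absolutely continuous part of
$\bar v'$ contributes at most $\|v'\|$ to the last norm, since
$\|\gamma_1'\|_{L^1}\le1$. The singular part contributes the odd periodic
function
\[
\psi=\sum_{s\in\widetilde X}c_s\,\gamma_1'(\cdot-s),\qquad
\widetilde X=(X\cup-X)+2L\mathbb Z,
\]
where $c_s$ is even and periodic in $s$, and $|c_s|=v(s)$ on $X$. The points of
$\widetilde X$ are at least $8$ apart, because $X\subset[L/12,11L/12]$. We have
\[
\int_{-L}^L\psi^2=\sum_{s\in X\cup-X}\ \sum_{t\in\widetilde X}c_sc_t\,h(s-t),
\qquad h(y)=-\gamma_2''(y)=h(0)\Bigl(1-\frac{y^2}4\Bigr)e^{-y^2/8}.
\]
For each $s$,
$\sum_{t\ne s}|h(s-t)|\le2h(0)\sum_{n\ge1}16n^2e^{-8n^2}<h(0)/2$. Diagonal
dominance therefore gives $\|\psi\|_{L^2(0,L)}^2\ge h(0)\Sigma/2$. Together
with \eqref{eq:qs} and $\|Ze^{-Z}\|\le1$, this yields
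$\|Ze^{-Z}Q_Su\|\ge c\sqrt\Sigma-3\|\nabla u\|$, and hence
\[
\|Ze^{-Z}Q_Su\|^2\ge c^2\Sigma/2-9\|\nabla u\|^2 .
\]
Inserting this in \eqref{eq:ray}, and using \eqref{eq:u} and
\eqref{eq:count}, proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:thr}(a)]
Let $a_0=\max\{1,2C_0/c_0\}$ and $a=a_0/\sqrt\omega$. The assumption gives
$L^{-2}\le c\mu/J\le c\min\{1,\omega\}$. For small $c$, we thus have $L\ge L_0$
and $a\le L/4$. Since $\sqrt\omega\ge1/J$, Proposition \ref{prop:ray} gives
\[
\|\T_{S,S}\|\ge1+\frac{c_0\omega}{a_0}-\frac{C_0\omega}{a_0^2}
\ge1+\frac{c_0\omega}{2a_0},
\]
and Theorem \ref{th:amp} applies.
\end{proof}

\subsection{Upper bounds}

Estimating each update by $\|G\|+\|H\|$ charges the defect $H$ at every point
of space. We show that it needs to be charged only near the interfaces. For an
operator $W$ which acts by convolution with a kernel $k_W$ on odd periodic
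extensions, define the submultiplicative norm
\[
\|W\|_*=\int_{\R^d}(1+|y|)^{3/2}\,|k_W(y)|\,dy .
\]
Let $V_1(s)=(1+\operatorname{dist}(s,\ell\mathbb Z))^{-3/2}$ and
$V(x)=\max_jV_1(x_j)$. If a function $y$ vanishes on the subdomain containing
$x$, then
\begin{equation}\label{eq:tail}
|Wy(x)|\le V(x)\,\|W\|_*\,\|y\|_\infty .
\end{equation}
The kernel of $G^j$ is $\E\gamma_{\theta_j}$, where $\theta_j$ is a Gamma
variable of shape $jJ$ and rate $J$, and $\theta_0=0$. The kernel of $F$ is
obtained in the same way. In particular, $F$ and $G$ preserve positivity and
are contractions in $L^\infty$. For $J\ge3$ and $j\ge1$,
\begin{equation}\label{eq:mom}
\E\theta_j^{-2}=\frac{J^2}{(jJ-1)(jJ-2)}\le\frac5{j^2},\qquad\text{so}\qquad
\E\theta_j^{-s}\le5j^{-s}\quad(0\le s\le2).
\end{equation}

\begin{proposition}\label{prop:words}
There is $J_0\ge3$ such that $\sum_w\|Hw\|_*\le C/J$ for $J\ge J_0$. The sum is
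over all words in $G,H$, including the empty word.
\end{proposition}

\begin{proof}
By scaling, $\|\partial_t^2\gamma_t\|_*\le C\zeta(t)$, where
$\zeta(t)=t^{-2}+t^{-5/4}$. Let $n\ge J\ge3$, and let $\vartheta$ be an
independent Gamma variable of shape and rate $n$. The kernel of
$(r_n(Z)-e^{-Z})G^j$ is $\E[\gamma_{\theta_j+\vartheta}-\gamma_{\theta_j+1}]$.
Since $\E\vartheta=1$, Taylor's formula bounds its norm by
\[
C\,\E\bigl[(\vartheta-1)^2\,\zeta(\theta_j+\min\{1,\vartheta\})\bigr].
\]
For $j\ge1$, this is at most $Cn^{-1}j^{-5/4}$, by \eqref{eq:mom} and
$\E(\vartheta-1)^2=1/n$. For $j=0$, it is at most
\[
C\,\E\bigl[(\vartheta-1)^2(1+\vartheta^{-2})\bigr]
=C\Bigl(\frac1n+\frac{n+2}{(n-1)(n-2)}\Bigr)\le\frac{C'}n .
\]
Using $n=J$, and $n=J'$ if $J'$ is finite, we obtain
$q:=\sum_{j\ge0}\|HG^j\|_*\le C/J$. Choose $J_0$ so that $q\le1/2$. Every word
beginning with $H$ is uniquely a product of blocks $HG^j$, so the required sum
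is at most $q/(1-q)\le2q$.
\end{proof}

\begin{proposition}\label{prop:win}
Let $J\ge J_0$, let $m\ge1$ be an integer, and let $\nv$ be a node of any
schedule. Consider the $L^\infty$ norms of the errors at the ancestors of
$\nv$. Let $M$ be their maximum over generations $1$ to $2m$, let $M_m$ be
their maximum over generation $m$, and let $M_0$ be their maximum over the
initial ancestors of generations $0$ to $2m$. Empty maxima are zero. Then
\[
\|e_\nv\|_\infty\le\|G^m\|_\infty M_m+\frac{C_1}J(\sqrt m+\mu m)M
+C_1\Bigl(1+\frac mJ\Bigr)M_0 .
\]
\end{proposition}

\begin{proof}
Let $y$ be the error in a read made by an ancestor of generation less than $m$.
We first show that
\begin{equation}\label{eq:hy}
|Hy(x)|\le Y(x):=\frac CJ\Bigl(MV(x)+\frac Mm+M_0\Bigr).
\end{equation}
By Proposition \ref{prop:words}, there is $m'\in\{0,\dots,m-1\}$ with
$\sum_{|w|=m'}\|Hw\|_*\le C/(Jm)$. Fix the subdomain $\Omega_\nu$ containing
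$x$. We trace the computation backward, following the delays of this subdomain
only. Put $y_\emptyset=y$. Given a read error $y_w$, let $\nv_w$ be the node
which supplies its piece on $\Omega_\nu$. Stop if $\nv_w$ is initial or if
$|w|=m'$. Otherwise, let $y_{wG}$ and $y_{wH}$ be the errors in the two reads
of $\nv_w$, so that $e_{\nv_w}=Gy_{wG}+Hy_{wH}$. This builds a finite tree of
words, and successive substitution gives
\[
Hy=\sum_{w\text{ in the tree}}Hw\,(y_w-e_{\nv_w})
+\sum_{w\text{ a leaf}}Hw\,e_{\nv_w}.
\]
All nodes involved have generations between $1$ and $2m$. Each difference
$y_w-e_{\nv_w}$ vanishes on $\Omega_\nu$ and is bounded by $2M$. By
\eqref{eq:tail} and Proposition \ref{prop:words}, the first sum is at most
$CMV(x)/J$ at $x$. The leaves of length $m'$ contribute at most $CM/(Jm)$, and
the initial leaves at most $CM_0/J$. This proves \eqref{eq:hy}.

Now let $E_j(x)$ be the largest absolute error at $x$ among the ancestors of
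generation $j$. Both read errors of such an ancestor are bounded pointwise by
$E_{j+1}$. As $G$ preserves positivity,
$E_j\le\max\{M_0,\,GE_{j+1}+Y\}$ for $j<m$. Since $G1\le1$, induction gives
\begin{equation}\label{eq:duh}
|e_\nv|\le M_0+G^mE_m+\sum_{j<m}G^jY .
\end{equation}

The function $V_1$ has integral at most $4$ over a period. The one-dimensional
heat kernel is unimodal, so
$\sum_n\gamma_t(s+n\ell)\le(4\pi t)^{-1/2}+1/\ell$. The Dirichlet kernel is
bounded by the free one, and $V(x)\le\sum_jV_1(x_j)$. Therefore
$e^{-tZ}V\le C(t^{-1/2}+1/\ell)$, and also $e^{-tZ}V\le1$. With \eqref{eq:mom},
we get $G^jV\le C((1+j)^{-1/2}+\mu)$ for all $j\ge0$. Summing in
\eqref{eq:duh} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:thr}(b) and (c)]
Let $U_i$ be the supremum of $\|e_\nv\|_\infty$ over the nodes on slices up to
$i$. Then $U_i=0$ for $i\le0$, and $U_i\le3^i\varepsilon_\infty$ because
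$\|G\|_\infty+\|H\|_\infty\le3$.

(b) Choose $0<c_1\le J_0^{-2}$ with $C_1(\sqrt{c_1}+c_1)\le1/2$. If
$\omega>c_1$, the bound $3^i\varepsilon_\infty$ suffices. Otherwise $J\ge J_0$,
and $m=\lfloor c_1/\omega\rfloor$ satisfies
\[
m\ge\frac{c_1}{2\omega},\qquad \frac{\sqrt m}J\le\sqrt{c_1},\qquad
\frac{\mu m}J\le c_1,\qquad \frac mJ\le J .
\]
Proposition \ref{prop:win} gives
$U_i\le U_{i-m}+U_i/2+2C_1J\varepsilon_\infty$. Hence
$U_i\le4C_1J\,2^{\lceil i/m\rceil}\varepsilon_\infty$, which proves (b).

(c) Take $m=\lceil L^2\rceil\le2/\Delta T$, and let $B=(I+Z/J)^{-1}$. The
functions $B^n1$ decrease with $n$. By the maximum principle,
\[
\sum_{n\ge1}B^n1=JZ^{-1}1\le Jx_1(L-x_1)/2\le JL^2/8 .
\]
Thus $\|G^m\|_\infty=\|B^{mJ}1\|_\infty\le1/8$. Since $J_*=\mu L^2\ge L\ge1$,
we also have $\sqrt m+\mu m\le4J_*$. For $J\ge CJ_*$ with $C$ large,
Proposition \ref{prop:win} therefore gives
\[
\|e_\nv\|_\infty\le M/2+C_1(1+m/J)M_0 .
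\]
Taking the supremum over all nodes yields
$U_p\le2C_1(1+m/J)\varepsilon_\infty$. If $\sigma(\nv)>2m$, then $M_0=0$, and
the ancestors counted in $M$ have $\sigma\ge\sigma(\nv)-2m$. By induction on
$n$, we obtain $\|e_\nv\|_\infty\le2^{-n}U_p$ whenever $\sigma(\nv)>2mn$. As
$2m\le4/\Delta T$, this proves (c).
\end{proof}

\section{Numerical example}\label{sec:ex}

The instability can be checked by hand, and does not require very short
slices. Take the insulated rod $\Omega=(0,1)$, split into two halves, with
$\Delta T=1/4$. Let $F$ be the exact flow and $G$ one backward Euler step. The
first nonzero eigenvalue of $\Delta T\,A$ is $z_1=\pi^2/4$.

The errors of the usual initial guess have zero mean. With whole states,
Proposition \ref{prop:pos}(i) applies on the subspace of such functions, and
\eqref{eq:alpha} gives
\[
\alpha=\frac2{1+z_1}-e^{-z_1}<\frac12 .
\]
Every unit-delay schedule with whole states thus satisfies
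$\|e_i^k\|\le2^{1-k/2}\varepsilon_2$, for any $p$.

Now let the halves arrive separately, and take $S=(0,1/2)$. We have $F1=G1=1$,
$Q_S1=1_S$ and $G-F\ge0$. The coefficient of $1_S$ along $\sqrt2\cos\pi x$ is
$\sqrt2/\pi$, so
\[
\|\T_{S,S}\|\ge1+\langle1_S,(G-F)1_S\rangle
\ge1+\frac2{\pi^2}\Bigl(\frac1{1+z_1}-e^{-z_1}\Bigr)>1.04 .
\]
By Theorem \ref{th:amp}, the iteration is $1.04$-unstable. This guaranteed
growth is only four percent per three slices, so it could easily go unnoticed
in experiments with fewer than a hundred slices.

\section{Conclusion}\label{sec:concl}

The convergence of asynchronous Parareal for the heat equation depends on
receiving each state as a whole. If the halves of a state may differ in age by
one iteration, no fixed pair of distinct, consistent and stable integrators
keeps the error bounded uniformly in $p$ on short slices. For backward Euler on
a cube, the coarse work needed to tolerate all subdomain delays has exact order
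$\min\{N/\sqrt{\Delta T},1/\Delta T\}$.

These are worst-case results. They are consistent with the theorems of
\cite{MG}, which assume whole states, and with finite termination for each
fixed $p$. For the integrators of section \ref{sec:perf}, Proposition
\ref{prop:pos} gives a simple remedy: each group can use the most recent
iterate for which all pieces have arrived. This needs agreement within the
group, but no waiting for the previous slice. Theorems \ref{th:univ} and
\ref{th:thr} are proved for the space-continuous problem. The best constants in
the threshold, and its analogue on unstructured meshes, remain open.

\end{document}
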